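\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\V}{\mathbb V}
\newcommand{\U}{\mathbb U}
\newcommand{\calN}{\mathcal N}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{When are modularized Koopman models valid for all time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

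\begin{abstract}
Modularized generator EDMD learns one bilinear Koopman model for each subsystem of a network and couples these models through their predicted states. Its known error bounds grow exponentially with the horizon. We ask when such a model can satisfy the network equations up to an arbitrarily small defect for all time. This is required near a compact invariant set, under small disturbances of the coupling signals, and for a set of model matrices of positive measure. Under a hyperbolicity and a nonlinearity condition on the subsystems, we prove that it is possible if and only if every subsystem synchronizes with its input: the conditional Lyapunov exponents are uniformly negative, and the past input determines the state. Otherwise the defect in a $\delta$-neighbourhood is at least of order $\delta^2$, for every dictionary and almost all matrices. At an equilibrium, this is the order achieved by Jacobian linearization. For subsystems that contract an invariant ball, we show that generator EDMD with polyharmonic splines and exact data obeys a finite-data bound which includes the projection error and depends neither on the horizon nor on the digraph. Adding self-loops, which leaves the differential equation unchanged, extends this bound to all smooth networks with affine coupling.
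\end{abstract}

\maketitle

\section{Introduction}

\noindent The Koopman operator \cite{Koopman} replaces a nonlinear flow by a linear evolution of observable functions. Extended Dynamic Mode Decomposition (EDMD; \cite{WKR}) and its generator version (gEDMD; \cite{Klus}) approximate this evolution on a finite dictionary by regression. For control-affine systems the generator is affine in the input, and the resulting surrogate is bilinear \cite{POR}. We refer to \cite{Survey} for a recent overview.

The error of these methods is well understood on bounded time intervals. The estimation error caused by finite data is bounded in \cite{Nueske}, and the projection error caused by a finite dictionary is treated for finite elements in \cite{ZZ} and for kernels in \cite{Koehne}. Convergence of predicted trajectories also requires stability of the projected generators, cf.\ \cite{Cukarska}. Less is known on unbounded intervals. Truncated Carleman models converge uniformly in time near suitable stable equilibria \cite{Amini}. On the other hand, multiple limit sets obstruct continuous linear liftings \cite{LOS}, and exact linear time-invariant liftings of control systems are severely restricted \cite{HW}. Guarantees for Koopman-based feedback \cite{Straesser} concern a different situation, since the controller evaluates the dictionary at the measured state.

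For interconnected systems, the coupling structure has been exploited in several ways, see \cite{SK,NO,Peng}. Our starting point is the modularized generator EDMD (mgEDMD) of Guo, Schaller, Worthmann and Streif \cite{GSWS}. There, the neighbours of a subsystem are regarded as inputs, a bilinear model is learned for each subsystem, and the models are interconnected afterwards. They can therefore be reused when the network changes. The estimation error is bounded in \cite{GSWS} on acyclic digraphs and under weak-coupling or small-gain conditions, with constants that grow exponentially in the horizon. The coupled model is quadratic, so the obstructions for linear models do not apply to it. It could, in principle, reproduce multistable or chaotic motion indefinitely. This raises the question for which networks it can actually do so.

Our answer uses notions from synchronization theory. Pecora and Carroll \cite{PC} introduced the Lyapunov exponents of a subsystem conditional on its drive, and Kocarev and Parlitz \cite{KP} related them to the existence of a unique response. Boyd and Chua \cite{BC} showed that input-output maps with fading memory can be approximated uniformly in time by linear filters with a polynomial read-out. The same ideas underlie reservoir computing \cite{GO,LHO}. These results do not say that a subsystem must forget its past when it operates inside a feedback loop. Indeed, an unstable linear subsystem of a stable network is a perfectly good model of itself.

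\subsection{Contribution}
We measure accuracy by the defect with which the predicted state satisfies the true equations, uniformly in time and over small disturbances of the coupling signals. We prove three results.

First, we characterize the compact invariant sets near which arbitrarily small defects are attained by a set of matrices of positive measure (Theorem~\ref{thm:main}). Synchronization of every subsystem with its input is always sufficient. It is necessary if the subsystems are hyperbolic for given inputs and nonlinear along their unstable directions. The lower bound holds for dictionaries of every size and refers to no particular learning method.

Second, we quantify the obstruction at an exponentially stable equilibrium with an unstable subsystem, under the same two conditions (Theorem~\ref{thm:log}). For every Lipschitz dictionary and \emph{every} choice of matrices, a suitable perturbation of relative size $\eta$ produces a defect of the order of the linearization error within a time logarithmic in $1/\eta$. The dictionary enters only through its Lipschitz constant.

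Third, we prove a bound on the full error of mgEDMD with polyharmonic splines and exact data that is uniform in time, provided each subsystem contracts an invariant ball (Theorem~\ref{thm:edmd}). There is no condition on the digraph and no small-gain condition, and the network may be chaotic. Every smooth network with affine coupling meets this assumption after self-loops are added (Corollary~\ref{cor:loop}).

The sufficiency proof adapts the construction of \cite{BC} to initial conditions and feedback. To our knowledge, the lower bounds and the time-uniform bound for mgEDMD are new.

\subsection{Organization of the article}
Section~\ref{sec:setting} introduces the models and the synchronization property. Section~\ref{sec:suff} proves sufficiency. Section~\ref{sec:lower} contains the lower bounds and the characterization. Finite-data bounds follow in Section~\ref{sec:edmd}, examples in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

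\subsection{Nomenclature}
We write $[1:s]=\{1,\dots,s\}$, and smooth means $C^\infty$. On the state space of one subsystem, $|\cdot|$ is the Euclidean norm. For a vector whose blocks are indexed by subsystems or arcs, $|\cdot|$ is the largest Euclidean norm of a block. Induced matrix norms are denoted by $\|\cdot\|$. The value of a constant $C$ may change from line to line.

\section{Koopman-based representation of interconnected systems}\label{sec:setting}

\subsection{The network and its modularized models}
Consider a digraph on $[1:s]$ with sets of in-neighbours $\calN_i$, and the subsystems
\begin{equation}\label{eq:net}
\dot x_i=F_i(x_i,u_i):=f_i(x_i)+\sum_{j\in\calN_i}G_{ij}(x_i)u_{ij},\qquad u_{ij}=x_j+w_{ij}.
\end{equation}
Here $x_i\in\R^{n_i}$, the maps $f_i$ and $G_{ij}$ are smooth, and $w$ is a bounded measurable disturbance. For $w=0$ this is the class considered in \cite{GSWS}. We also permit loops, i.e., $i\in\calN_i$. With $Ex:=(x_{\calN_i})_{i\in[1:s]}$, we abbreviate \eqref{eq:net} by $\dot x=F(x,u)$, $u=Ex+w$. The derivatives $DF$ and $D^2F$ are always taken with respect to $x$ for \emph{fixed} $u$. In particular, $DF$ is block diagonal.

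Throughout, $\Lambda$ is a nonempty compact invariant set of the undisturbed network. A \emph{solution in} $\Lambda$ is a solution $x:\R\to\Lambda$ with $w=0$. A solution of \eqref{eq:net} on an interval is \emph{$\rho$-admissible} if $\dist(x,\Lambda)\le\rho$ and $|w|\le\rho$ there. We let $L$ be a bound for $\|DF(x,u)\|$ when $\dist(x,\Lambda)\le2$ and $\dist(u,E\Lambda)\le2$.

A \emph{dictionary} consists of continuous maps $\Phi_i:\R^{n_i}\to\R^{N_i}$ and matrices $P_i$ with $P_i\Phi_i(x_i)=x_i$. The dimensions $N_i$ are arbitrary, and linear independence of the components is not required. A \emph{modularized Koopman model} has the form
\begin{equation}\label{eq:model}
\dot z_i=A_i(\widehat u_i)z_i+b_i(\widehat u_i),\qquad z_i(0)=\Phi_i(x_i^0),\qquad \widehat x_i=P_iz_i,\qquad \widehat u=E\widehat x+w,
\end{equation}
where $A_i$ and $b_i$ are affine functions of the input. This is the model of \cite{GSWS} with the constant observable included and its trivial equation eliminated. For a fixed dictionary, the parameters $(A,b)$ form a finite-dimensional vector space, which we equip with Lebesgue measure.

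We will also drive the submodels by a prescribed input,
\begin{equation}\label{eq:open}
\dot z=A(u(t))z+b(u(t)),\qquad y=Pz,
\end{equation}
and denote the transition matrix of $A(u(\cdot))$ by $\Psi(t,t_0)$. A solution of \eqref{eq:open} with $z(0)=\Phi(x^0)$ solves \eqref{eq:model} with the disturbance $w=u-Ey$.

\subsection{Accuracy on infinite horizons}
The \emph{defect} of a continuous function $y$ with input $u$ on $[0,T]$ is
\[
\sup\Big\{\Big|y(t')-y(t)-\int_t^{t'}F(y(\tau),u(\tau))\,\mathrm d\tau\Big|\ :\ 0\le t\le t'\le\min(t+1,T)\Big\}.
\]
For $\delta\in(0,1]$, a \emph{$\delta$-run} is a solution of \eqref{eq:model} on some interval $[0,T]$ on which $\dist(\widehat x,\Lambda)<\delta$ and $|w|\le\delta$. We define
\[
\calD_\delta(A,b):=\text{supremum of the defect of $(\widehat x,\widehat u)$ over all $\delta$-runs of all lengths.}
\]
This quantity is nondecreasing in $\delta$. A given run persists under small changes of the parameters, with the same $x^0$, $w$ and $T$, and its defect varies continuously. Hence the sets $\{\calD_\delta\le\eps\}$ are closed.

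\begin{defn}\label{def:lift}
The set $\Lambda$ is \emph{robustly liftable} if there is $\delta>0$ with the following property. For every $\eps>0$ there is a dictionary for which $\{(A,b):\calD_\delta(A,b)\le\eps\}$ has positive measure.
\end{defn}

Let us explain the three ingredients. The defect remains meaningful for chaotic motion. A prediction error $\eps\le1$ implies a defect of at most $C\eps$, so lower bounds on the defect are also lower bounds on the prediction error. The disturbance expresses that a submodel should remain valid when its environment changes slightly, which is the purpose of modular learning. Finally, positive measure is necessary for any guarantee that only uses a bound on the estimation error of the matrices, and for any estimator whose law has a density.

\subsection{Synchronization of subsystems}
Along a solution $x$ in $\Lambda$, consider the \emph{conditional variational equation}
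\begin{equation}\label{eq:var}
\dot v=DF(x(t),Ex(t))\,v
\end{equation}
with transition matrix $\Theta_x(t,t_0)$. It describes perturbations of the subsystems with their inputs held fixed. The largest conditional Lyapunov exponent is
\[
\lambda_c(\Lambda):=\lim_{t\to\infty}\frac1t\log\sup_x\|\Theta_x(t,0)\|,
\]
where the limit exists by subadditivity.

\begin{defn}
The set $\Lambda$ is \emph{synchronizing} if
\begin{enumerate}
\item[(S1)] $\lambda_c(\Lambda)<0$, and
\item[(S2)] for each $i\in[1:s]$, any two solutions $x,x'$ in $\Lambda$ with $x_{\calN_i}=x'_{\calN_i}$ on $(-\infty,0]$ satisfy $x_i(0)=x_i'(0)$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:contr}
If $\lambda_c(\Lambda)<0$, there are $T_0,\rho_0>0$ with the following property. Let $x$ be $\rho_0$-admissible on $[0,T_0]$ with input $u$, and let $\dot x_i'=F_i(x_i',u_i)$ with $|x_i'(0)-x_i(0)|\le\rho_0$. Then
\[
|x_i'(T_0)-x_i(T_0)|\le\tfrac12|x_i'(0)-x_i(0)|.
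\]
\end{lem}

\begin{proof}
Choose $T_0$ such that $\|\Theta_{x^*}(T_0,0)\|\le1/4$ for all solutions $x^*$ in $\Lambda$. By Gronwall's inequality, there is such an $x^*$ for which $x$, $x_i'$ and $u$ stay within $C\rho_0$ of $x^*$, $x_i^*$ and $Ex^*$ on $[0,T_0]$. Thus $x_i'-x_i$ solves a linear equation whose coefficient differs from the $i$-th block in \eqref{eq:var} by at most $C\rho_0$. The claim follows for small $\rho_0$.
\end{proof}

\section{Models for synchronizing subsystems}\label{sec:suff}

\noindent We first show that time-uniform accuracy of stable submodels survives any interconnection.

\begin{lem}\label{lem:couple}
Let $0<2\eps<\delta\le1$, and fix a dictionary and parameters $(A,b)$. Suppose there are $M,\mu>0$ such that, for every $2\delta$-admissible solution $x$ on any interval $[0,T]$ with input $u$, the system \eqref{eq:open} with $z(0)=\Phi(x(0))$ satisfies
\[
|y(t)-x(t)|\le\eps,\qquad\|\Psi(t,t_0)\|\le Me^{-\mu(t-t_0)}\qquad(0\le t_0\le t\le T).
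\]
Then the following holds for all parameters in a neighbourhood of $(A,b)$. The output of every $\delta$-run is within $2\eps$ of a solution of \eqref{eq:net} whose disturbance differs from that of the run by at most $2\eps$. In particular, $\calD_\delta\le(4+2L)\eps$.
\end{lem}

\begin{proof}
The solutions $z$ in the hypothesis are uniformly bounded. Let $\tilde z$ be the solution with the same input and initial value for parameters at distance $\eta$ from $(A,b)$. Variation of constants gives $\sup|\tilde z-z|\le C\eta(1+\sup|\tilde z-z|)$, with $C$ independent of $T$ and $x$. For small $\eta$, the perturbed submodels therefore have error at most $2\eps$.

Now take a $\delta$-run, and let $x$ solve $\dot x=F(x,\widehat u)$ with $x(0)=x^0$. This is a solution of \eqref{eq:net} with disturbance $w+E(\widehat x-x)$. As long as $|\widehat x-x|\le\delta$, it is $2\delta$-admissible, and hence $|\widehat x-x|\le2\eps<\delta$. By continuity this holds on the whole run. Since $(x,\widehat u)$ has defect zero, the bound on $\calD_\delta$ follows.
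\end{proof}

\begin{prop}\label{prop:suff}
If $\Lambda$ is synchronizing, then it is robustly liftable. Moreover, the parameter sets in Definition~\ref{def:lift} can be chosen to have nonempty interior.
\end{prop}

\begin{proof}
\emph{Step 1: uniqueness of the response persists under disturbances.} We claim that for small $\delta$, any two $2\delta$-admissible solutions on $(-\infty,0]$ with the same input $u_i$ satisfy $x_i(0)=x_i'(0)$.

For small $\delta$, every such pair satisfies $|x_i-x_i'|\le\rho_0$ on $(-\infty,0]$. Otherwise we shift a time of violation to $0$, let $\delta\to0$, and obtain from the Arzel\`a--Ascoli theorem two solutions in $\Lambda$ that contradict (S2). If also $2\delta\le\rho_0$, then Lemma~\ref{lem:contr} gives $|x_i(0)-x_i'(0)|\le2^{-k}\rho_0$ for every $k$. This proves the claim. We fix such a $\delta$ and an index $i$.

\emph{Step 2: the state is a continuous function of filtered inputs.} Consider $\omega=(\sigma,\chi,\eta_1,\eta_2,\dots)$ governed by
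\[
\dot\sigma=-\sigma,\qquad\dot\chi=-\chi,\qquad\dot\eta_k=-k\eta_k+u_i,\qquad\omega(0)=(1,x_i(0),0,0,\dots).
\]
Let $Z$ be the closure, in the product topology, of the set of pairs $(\omega(T),x_i(T))$ generated by $2\delta$-admissible solutions on $[0,T]$, $T\ge0$. Each coordinate is bounded, so $Z$ is compact.

Take a convergent sequence of such pairs and shift the solutions to $[-T,0]$. Along a subsequence, $T\to T_\infty\in[0,\infty]$, the solutions converge locally uniformly, and the disturbances converge weak-$*$. Since $F$ is affine in $u$, the limit $x$ is again a $2\delta$-admissible solution. The limiting pair is $(\omega,x_i(0))$ with
\[
\sigma=e^{-T_\infty},\qquad\eta_k=\int_{-T_\infty}^0e^{kt}u_i(t)\,\mathrm dt,\qquad\chi=\sigma\,x_i(-T_\infty)\quad\text{if }T_\infty<\infty.
\]
Thus $\omega$ determines $T_\infty$. It also determines $u_i$, by the Weierstrass theorem in the variable $e^t$. If $T_\infty<\infty$, it determines the initial value and hence $x_i(0)$. If $T_\infty=\infty$, it determines $x_i(0)$ by Step~1. So the compact set $Z$ is the graph of a function, which is then continuous.

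Given $\eps<\delta/2$, the Stone--Weierstrass theorem provides a polynomial map $p$ in finitely many coordinates of $\omega$ such that $|p(\omega)-x_i|\le\eps/2$ on $Z$.

\emph{Step 3: bilinear realization.} Let $z_i$ consist of all monomials of degree $1$ to $\deg p$ in these coordinates, together with a vector $\zeta\in\R^{n_i}$ satisfying
\[
\dot\zeta=-\zeta+p(0),\qquad\zeta(0)=x_i(0)-p(\omega(0))+p(0).
\]
The initial values define $\Phi_i$. We set $P_iz_i:=p(\omega)-p(0)+\zeta$, which is linear in $z_i$. Then
\[
P_iz_i(t)=p(\omega(t))+e^{-t}\big(x_i(0)-p(\omega(0))\big).
\]
Hence $P_i\Phi_i$ is the identity, and $|P_iz_i-x_i|\le\eps$ along $2\delta$-admissible solutions. By the product rule, $z_i$ obeys an equation of the form \eqref{eq:open}. If the monomials are ordered by degree, $A_i(u_i)$ is triangular with constant diagonal entries at most $-1$. Its transition matrices therefore decay exponentially, uniformly for inputs in a bounded set. Lemma~\ref{lem:couple} completes the proof.
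\end{proof}

\section{Lower error bounds for modularized Koopman models}\label{sec:lower}

\noindent The converse requires two nondegeneracy conditions.

\begin{defn}
Let $K\subset\Lambda$ be compact and invariant.
\begin{enumerate}
\item[(a)] $K$ is \emph{conditionally hyperbolic} if \eqref{eq:var} has a uniform exponential dichotomy on $K$. That is, there are $M,\mu>0$ and, for each solution $x$ in $K$, projections $Q(t)$ with $Q(t)\Theta_x(t,t_0)=\Theta_x(t,t_0)Q(t_0)$ such that, for $t\ge t_0$,
\[
\|\Theta_x(t,t_0)(I-Q(t_0))\|\le Me^{-\mu(t-t_0)},\qquad\|\Theta_x(t_0,t)Q(t)\|\le Me^{-\mu(t-t_0)}.
\]
\item[(b)] $K$ is \emph{curved} if, for each solution $x$ in $K$ and each nonzero solution $v$ of \eqref{eq:var} that is bounded on $(-\infty,0]$, we have $D^2F(x(t),Ex(t))[v(t),v(t)]\ne0$ for some $t\le0$.
\end{enumerate}
\end{defn}

For an equilibrium, (a) means that no block $DF_i$ has an eigenvalue on the imaginary axis. For a periodic orbit, it means that \eqref{eq:var} has no Floquet multiplier of modulus one. Under (a), either all projections $Q$ vanish and $\lambda_c(K)<0$, or $\lambda_c(K)>0$. Condition (b) then says that the subsystems are nonlinear along their unstable directions. It is vacuous if $\lambda_c(K)<0$.

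All constants in this section, including those in $O(\cdot)$, are independent of $\delta$, the dictionary and the parameters.

\begin{lem}\label{lem:gron}
Let $J(t)$ be a continuous matrix function with $\|J\|\le L'$ and transition matrix $\Theta$. Let $e$ be continuous with $|e(t')-e(t)-\int_t^{t'}Je\,\mathrm d\tau|\le\sigma$ whenever $0\le t'-t\le1$. Then
\[
|e(t)-\Theta(t,t_0)e(t_0)|\le\sigma(1+t-t_0)\exp\big(L'(t-t_0)\big)\qquad(t\ge t_0).
\]
\end{lem}

\begin{proof}
The left-hand side $g(t)$ satisfies $g(t)\le\sigma(1+t-t_0)+L'\int_{t_0}^tg\,\mathrm d\tau$. Apply Gronwall's inequality.
\end{proof}

We call a pair $(y,u)$ \emph{$\delta$-close} to a solution $x^*$ in $\Lambda$ if $|y-x^*|\le\delta$ and $|u-Ex^*|\le\delta$. Suppose that $(y,u)$ and $(y',u)$ are $\delta$-close to $x^*$ and have defect at most $\delta^2$. By Taylor's theorem, Lemma~\ref{lem:gron} applies to $y'-y$ with $J=DF(x^*,Ex^*)$ and $\sigma=C\delta^2$. For $t-t_0$ in a bounded subset of $[0,\infty)$, we obtain
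\begin{equation}\label{eq:lin}
(y'-y)(t)=\Theta_{x^*}(t,t_0)(y'-y)(t_0)+O(\delta^2).
\end{equation}

For a given input, the model \eqref{eq:open} obeys a superposition principle. The next lemma shows that the true subsystems violate it.

\begin{lem}\label{lem:three}
Let $K$ be curved and $a>0$. There are $c,\delta_0\in(0,1]$ and $T_1>0$ such that the following holds for $\delta\le\delta_0$ and $T\ge T_1$. If the three pairs $(y,u)$ and $(y\pm\xi,u)$ are $\delta$-close on $[0,T]$ to one solution in $K$, and $|\xi(T)|\ge a\delta$, then one of them has defect greater than $c\delta^2$.
\end{lem}

\begin{proof}
Otherwise there are counterexamples with $\delta_k\to0$, $T_k\to\infty$ and defects at most $\delta_k^2/k$. Shift them to $[-T_k,0]$ and set $v_k=\xi_k/\delta_k$. Then $|v_k|\le1$ and $|v_k(0)|\ge a$. Along a subsequence, $v_k(0)$ converges, and the reference solutions $x_k^*$ converge locally uniformly to a solution $x$ in $K$.

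By \eqref{eq:lin}, we have $v_k(t)=\Theta_{x_k^*}(t,0)v_k(0)+O(\delta_k)$ on each bounded interval. Hence $v_k$ converges locally uniformly to a nonzero solution $v$ of \eqref{eq:var} that is bounded on $(-\infty,0]$.

Add the defect expressions of $y_k+\xi_k$ and $y_k-\xi_k$, and subtract twice that of $y_k$. The boundary terms cancel, and for $0\le t'-t\le1$ we get
\[
\Big|\int_t^{t'}F(y_k+\xi_k,u_k)+F(y_k-\xi_k,u_k)-2F(y_k,u_k)\,\mathrm d\tau\Big|\le\frac{4\delta_k^2}k.
\]
Dividing by $\delta_k^2$ and passing to the limit gives $\int_t^{t'}D^2F(x,Ex)[v,v]\,\mathrm d\tau=0$ for all such $t\le t'\le0$. This contradicts curvedness.
\end{proof}

\subsection{Error bounds for unstable subsystems}
We show that an accurate model inherits the instability of a subsystem. The fixed-point argument in part (a) is the one used for inverse shadowing, cf.\ \cite{PilInv}.

\begin{lem}\label{lem:track}
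Let $K\subset\Lambda$ be conditionally hyperbolic, let $\delta$ be sufficiently small, and suppose $\calD_\delta(A,b)\le\delta^2$. Let $x^*$ be a solution in $K$. Denote by $y_\theta$ the output of \eqref{eq:open} with $u=Ex^*$ and $z(0)=\Phi(x^*(0)+\theta)$.
\begin{enumerate}
\item[(a)] There is $\theta\in\ran Q(0)$ with $|y_\theta(t)-x^*(t)|\le\delta/2$ for all $t\ge0$.
\item[(b)] If $Q(0)\ne0$, then $P\Psi(t,0)$ is unbounded for $t\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\Theta=\Theta_{x^*}$ and $\rho=\delta\exp(-L)/4$. For integers $k\ge0$, set
\[
e_k(\theta)=y_\theta(k)-x^*(k),\qquad r_k(\theta)=e_{k+1}(\theta)-\Theta(k+1,k)e_k(\theta).
\]
These functions are continuous, and $e_0(\theta)=\theta$. As long as $|y_\theta-x^*|<\delta$, the function $y_\theta$ is the output of a $\delta$-run with $w=E(x^*-y_\theta)$. So \eqref{eq:lin} applies to $y_\theta-x^*$. By induction and continuity, for small $\delta$,
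\begin{equation}\label{eq:boot}
|e_0|,\dots,|e_k|\le\rho\quad\Longrightarrow\quad|y_\theta-x^*|\le\delta/2\ \text{ on }[0,k+1]\quad\text{and}\quad|r_k|\le C_0\delta^2.
\end{equation}

For a bounded sequence $r$, the recursion $e_{k+1}=\Theta(k+1,k)e_k+r_k$ has exactly one bounded solution with $e_0\in\ran Q(0)$, namely
\[
(\Gamma r)_k=\sum_{0\le l<k}\Theta(k,l+1)(I-Q(l+1))r_l-\sum_{l\ge k}\Theta(k,l+1)Q(l+1)r_l.
\]
The operator $\Gamma$ is bounded on $\ell^\infty$. For small $\delta$, it therefore maps sequences bounded by $C_0\delta^2$ to sequences bounded by $\rho/2$. Define
\[
B=\{\theta\in\ran Q(0):|\theta|\le\rho\},\qquad S=\{\theta\in B:|e_k(\theta)|\le\rho\text{ for all }k\}.
\]

(a) Let $\bar r_k(\theta)$ be the radial retraction of $r_k(\theta)$ onto the ball of radius $C_0\delta^2$. The map $\theta\mapsto(\Gamma\bar r(\theta))_0$ is continuous from $B$ to $B$. By Brouwer's theorem it has a fixed point $\theta$. Put $\bar e=\Gamma\bar r(\theta)$, so that $\bar e_0=e_0$. If $e_l=\bar e_l$ for $l\le k$, then \eqref{eq:boot} gives $r_k=\bar r_k$, and hence $e_{k+1}=\bar e_{k+1}$. Thus $\theta\in S$, and (a) follows from \eqref{eq:boot}.

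(b) The set $S$ is closed and nonempty. For $\theta\in S$ we have $e=\Gamma r$, so that in fact $|e_k(\theta)|\le\rho/2$ for all $k$. Moreover,
\[
y_{\theta'}(t)-y_\theta(t)=P\Psi(t,0)\big(\Phi(x^*(0)+\theta')-\Phi(x^*(0)+\theta)\big).
\]
If $P\Psi(\cdot,0)$ were bounded, $S$ would therefore be open in the connected set $B$, and so $S=B$. This is impossible, since $B$ contains points with $|e_0|=\rho$.
\end{proof}

\begin{prop}\label{prop:unstable}
Suppose that $\Lambda$ contains a conditionally hyperbolic and curved set $K$ with $\lambda_c(K)>0$. Then there are $c,\delta_0>0$ such that, for every $\delta\le\delta_0$, every dictionary and every $A$,
\[
\calD_\delta(A,b)>c\delta^2\qquad\text{for almost every }b.
\]
\end{prop}

\begin{proof}
Take $c$ and $T_1$ from Lemma~\ref{lem:three} with $a=1/4$, and a solution $x^*$ in $K$ with $Q(0)\ne0$. Suppose that $\mathcal B=\{b:\calD_\delta(A,b)\le c\delta^2\}$ has positive measure, and let $b\in\mathcal B$ be a density point. Let $y$ be the output provided by Lemma~\ref{lem:track}(a).

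If we replace $b$ by $b+\beta$ in \eqref{eq:open}, with the same input and initial value, the output becomes $y+\xi_\beta$. Here $\xi_\beta$ is linear in $\beta$. For the particular choice $\beta(u)=A(u)\zeta$ with a fixed vector $\zeta$, differentiation shows that
\begin{equation}\label{eq:shift}
\xi_\beta(t)=P\Psi(t,0)\zeta-P\zeta.
\end{equation}
By Lemma~\ref{lem:track}(b), the $\beta$ for which $\xi_\beta$ is bounded thus form a proper subspace. Since $b$ is a density point, there are arbitrarily small $\beta$ outside this subspace with $b+\beta\in\mathcal B$ and $b-\beta\in\mathcal B$.

Let $T$ be the first time at which $|\xi_\beta|=\delta/4$. For small $\beta$ we have $T\ge T_1$. On $[0,T]$, the functions $y$ and $y\pm\xi_\beta$ stay within $3\delta/4$ of $x^*$. They are therefore outputs of $\delta$-runs for $b$ and $b\pm\beta$, with the common input $Ex^*$. All three have defect at most $c\delta^2$, which contradicts Lemma~\ref{lem:three}.
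\end{proof}

\subsection{Error bounds for subsystems with several responses}
Next we show that negative exponents alone do not suffice.

\begin{prop}\label{prop:multi}
Suppose that $\lambda_c(\Lambda)<0$ and that \textup{(S2)} fails. Then there is $\delta_0>0$ such that, for every $\delta\le\delta_0$ and every dictionary, $\calD_\delta(A,b)>\delta^2$ for almost every $(A,b)$.
\end{prop}

\begin{proof}
Let $i$, $x$ and $x'$ violate (S2). Then $|x_i(t)-x_i'(t)|>\rho_0$ for all sufficiently negative $t$, since otherwise Lemma~\ref{lem:contr} would give $x_i(0)=x_i'(0)$. Passing to a limit of time shifts, we may assume that $x_{\calN_i}=x'_{\calN_i}$ and $|x_i-x_i'|\ge\rho_0$ on all of $\R$.

Let $\delta<\rho_0$ be small and $\calD_\delta(A,b)\le\delta^2$. We apply Lemma~\ref{lem:track}(a), with $K=\Lambda$ and $Q=0$, to both $x$ and $x'$. The $i$-th submodel receives the same input in both cases. The difference of its two outputs is
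\[
P_i\Psi_i(t,0)\big(\Phi_i(x_i(0))-\Phi_i(x_i'(0))\big).
\]
For $t\ge0$, this function is bounded and has norm at least $\rho_0-\delta$. Replacing $A$ by $A+\alpha I$ multiplies it by $e^{\alpha t}$. Hence every line in the direction $(I,0)$ meets the closed set $\{\calD_\delta\le\delta^2\}$ at most once. Fubini's theorem yields the claim.
\end{proof}

\subsection{The characterization}
We combine the preceding results under the following assumption. Its second alternative allows the number of conditionally unstable directions to vary within a chaotic set.

\begin{ass}\label{ass:nd}
One of the following holds.
\begin{enumerate}
\item[(i)] $\Lambda$ is conditionally hyperbolic and curved.
\item[(ii)] $\Lambda$ is a basic set of the network, i.e., a locally maximal, transitive hyperbolic set without equilibria. Moreover, $\lambda_c(\Lambda)\ne0$, and every periodic orbit in $\Lambda$ is conditionally hyperbolic and curved.
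\end{enumerate}
\end{ass}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:nd} hold. Then $\Lambda$ is robustly liftable if and only if it is synchronizing. If it is not synchronizing, there are $c,\delta_0>0$ such that, for every $\delta\le\delta_0$ and every dictionary,
\[
\calD_\delta(A,b)>c\delta^2\qquad\text{for almost every }(A,b).
\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:suff} and the monotonicity of $\calD_\delta$ in $\delta$, it suffices to prove the lower bound. In both alternatives $\lambda_c(\Lambda)\ne0$. If $\lambda_c(\Lambda)<0$, we use Proposition~\ref{prop:multi}. If $\lambda_c(\Lambda)>0$, we use Proposition~\ref{prop:unstable} and Fubini's theorem, and it remains to find $K$. In case (i), take $K=\Lambda$.

In case (ii), the flow on $\Lambda$ is a H\"older factor of a suspension over a subshift of finite type with H\"older roof function \cite{Bowen}. So $\Theta$ induces a H\"older cocycle of invertible matrices over the subshift. By Kalinin's theorem \cite[Theorem~1.3]{Kalinin}, such a cocycle grows uniformly subexponentially if all its periodic products have spectral radius at most one. This would imply $\lambda_c(\Lambda)\le0$. Hence some periodic orbit $K\subset\Lambda$ has $\lambda_c(K)>0$.
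\end{proof}

\begin{rem}
At an equilibrium the order $\delta^2$ is sharp. The Jacobian linearization is a model with $\Phi_i(x_i)=x_i$, and it satisfies $\calD_\delta\le C\delta^2$ together with all sufficiently close parameters. In the unstable case, larger dictionaries can thus gain at most a constant factor outside a null set. Curvedness cannot be dropped, since every linear network is robustly liftable.
\end{rem}

\subsection{Error bounds on finite horizons}
At a stable equilibrium we can dispense with the null set and bound the time at which the model fails. The proof repeatedly halves an interval of initial states under a common input, in the spirit of lower bounds for invariance entropy \cite{CK}.

\begin{thm}\label{thm:log}
Let $\Lambda=\{x^*\}$ be an equilibrium at which the Jacobian of $x\mapsto F(x,Ex)$ is Hurwitz. Suppose that $\Lambda$ is conditionally hyperbolic and curved with $\lambda_c(\Lambda)>0$. Then there are $c,C,\delta_0>0$ with the following property.

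Let $\delta\le\delta_0$ and $\eta>0$, let $\Phi$ be any dictionary with Lipschitz constant $\ell$ on the $\delta$-ball around $x^*$, and let $(A,b)$ be arbitrary. Then there is a vector $\zeta$ with $|\zeta|\le\eta$ such that the model with parameters $(A,b+A\zeta)$ has a $\delta$-run of length at most
\[
C\log(2+\ell\delta/\eta)
\]
whose defect exceeds $c\delta^2$.
\end{thm}

\begin{proof}
We measure outputs and inputs as deviations from $x^*$ and $Ex^*$. Let $J=DF(x^*,Ex^*)$, let $Q\ne0$ be its unstable spectral projection, and let $\bar J$ be the Jacobian of the network. Choose $T_0$ such that, for all $v$,
\[
|e^{JT_0}Qv|\ge3|Qv|,\qquad|e^{JT_0}(I-Q)v|\le\tfrac12|(I-Q)v|,\qquad\|e^{\bar JT_0}\|\le\tfrac14.
\]
Let $M\ge1$ bound $\|e^{Jt}\|$ and $\|e^{\bar Jt}\|$ on $[0,T_0]$. Put $\rho=\delta/(100M^2)$ and $t_k=kT_0$. Take $c$ and $T_1$ from Lemma~\ref{lem:three} with $a=1/(200M^2\|Q\|)$. Let $k_*$ be the least integer with
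\[
t_{k_*}\ge T_1,\qquad2^{k_*}\ge\max\{2\|Q\|,\ \ell\delta/\eta\}.
\]
Then $t_{k_*}\le C\log(2+\ell\delta/\eta)$. We may assume that all $\delta$-runs of $(A,b)$ of length at most $t_{k_*}$ have defect at most $c\delta^2$, since otherwise $\zeta=0$ works.

Fix a unit vector $v\in\ran Q$. For $\theta\in[0,\rho]$, let $y_\theta$ be the output of \eqref{eq:open} with initial value $\Phi(x^*+\theta v)$. We construct a common input $u$ and nested closed intervals $I_k\subset[0,\rho]$, $k\le k_*$, such that
\begin{enumerate}
\item[(1)] $I_k$ has length at most $2^{-k}\rho$;
\item[(2)] $|u|\le\delta/8$ and $|y_\theta|\le\delta/8$ on $[0,t_k]$ for $\theta\in I_k$;
\item[(3)] the set $Y_k=\{y_\theta(t_k):\theta\in I_k\}$ lies in the ball of radius $6M\rho$, and
\[
\diam QY_k=\rho,\qquad\diam(I-Q)Y_k\le\rho.
\]
\end{enumerate}
For $k=0$, take $I_0=[0,\rho]$. Given $I_k$ with $k<k_*$, choose any $\theta_k\in I_k$. On $[t_k,t_{k+1}]$, let the corresponding solution evolve in closed loop without disturbance. This defines $u=Ey_{\theta_k}$, which we apply to all other $\theta\in I_k$ as well. While the outputs are bounded by $\delta/2$, these solutions are $\delta$-runs. Lemma~\ref{lem:gron} and \eqref{eq:lin} then give
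\begin{align*}
y_{\theta_k}(t)&=e^{\bar J(t-t_k)}y_{\theta_k}(t_k)+O(\delta^2),\\
(y_\theta-y_{\theta'})(t)&=e^{J(t-t_k)}(y_\theta-y_{\theta'})(t_k)+O(\delta^2).
\end{align*}
Since $\diam Y_k\le2\rho$, we get $|y_\theta|\le8M^2\rho+O(\delta^2)<\delta/8$ for small $\delta$. By continuity, (2) extends to $[0,t_{k+1}]$.

At time $t_{k+1}$, the outputs have norm at most $\frac32M\rho+2M\rho+O(\delta^2)\le6M\rho$. Their stable components have diameter at most $\rho/2+O(\delta^2)\le\rho$. Their unstable components have diameter at least $3\rho-O(\delta^2)\ge2\rho$. On one of the two closed halves of $I_k$, the unstable diameter is therefore at least $\rho$. By continuity in $\theta$, it equals $\rho$ on a closed subinterval $I_{k+1}$ of that half. This completes the induction.

Now choose $\theta,\theta'\in I_{k_*}$ with $|Q(y_{\theta'}-y_\theta)(t_{k_*})|=\rho$, and set
\[
\zeta=\Phi(x^*+\theta'v)-\Phi(x^*+\theta v).
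\]
Then $|\zeta|\le\ell\,2^{-k_*}\rho\le\eta$ and $|P\zeta|=|\theta'-\theta|\le\rho/(2\|Q\|)$. By \eqref{eq:shift}, the parameters $(A,b\pm A\zeta)$ with input $u$ and initial value $\Phi(x^*+\theta v)$ produce the outputs $y_\theta\pm\xi$, where
\[
\xi=y_{\theta'}-y_\theta-P\zeta.
\]
These outputs are bounded by $\delta/2$ on $[0,t_{k_*}]$, so they belong to $\delta$-runs. Moreover, $|\xi(t_{k_*})|\ge\rho/(2\|Q\|)=a\delta$. By Lemma~\ref{lem:three}, one of the two has defect greater than $c\delta^2$.
\end{proof}

Thus, to keep the defect below $c\delta^2$ on a horizon $T$ for all such perturbations, one needs $\eta/(\ell\delta)$ to be exponentially small in $T$. This holds although the network itself is exponentially stable.

\section{Finite-data error bounds for modularized generator EDMD}\label{sec:edmd}

\noindent Proposition~\ref{prop:suff} is an existence result. We now show that mgEDMD itself is accurate for all time under a stronger form of synchronization, and then that this form can always be enforced.

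\subsection{Error bounds for contracting subsystems}

\begin{ass}\label{ass:contr}
For each $i\in[1:s]$ there is a closed ball $\X_i\subset\R^{n_i}$ whose interior contains $\{x_i:x\in\Lambda\}$ and which has the following property. For every $u_i\in\{x_{\calN_i}:x\in\Lambda\}$, the symmetric part of $DF_i(\cdot,u_i)$ is negative definite on $\X_i$, and $F_i(\cdot,u_i)$ points strictly inward on $\partial\X_i$.
\end{ass}

We use the higher-order analogue of the thin plate splines employed in \cite{GSWS}. Let $X_i=\{x^l\}\subset\X_i$ be a finite set with
\begin{equation}\label{eq:nodes}
|x^l-x^{l'}|\ge h\quad(l\ne l'),\qquad\sup_{x\in\X_i}\dist(x,X_i)\le2h.
\end{equation}
For an integer $r>n_i/2$, let $\mathsf k$ be the fundamental solution of $(-\Delta)^r$ on $\R^{n_i}$. It is a multiple of $|x|^{2r-n_i}$ for odd $n_i$ and of $|x|^{2r-n_i}\log|x|$ for even $n_i$. With $\Pi_{r-1}$ denoting the polynomials of degree less than $r$, set
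\[
\V_i=\Big\{\sum_lc_l\,\mathsf k(\cdot-x^l)+p\ :\ p\in\Pi_{r-1},\ \sum_lc_lq(x^l)=0\text{ for all }q\in\Pi_{r-1}\Big\}.
\]
For small $h$, interpolation on $X_i$ from $\V_i$ is uniquely solvable. The gEDMD regression problem then has zero residual, and mgEDMD takes the form of Algorithm~\ref{alg}.

\begin{algorithm}
\caption{mgEDMD with polyharmonic splines}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Order $r$, sets $X_i$ satisfying \eqref{eq:nodes}, and the values of $F_i(\cdot,u_i)$ on $X_i$ for $u_i=0$ and for the unit vectors.
\FORALL{$i\in[1:s]$}
\STATE Choose $\Phi_i$, including the coordinate maps, such that $(1,\Phi_i)$ is a basis of $\V_i$.
\STATE For the given inputs, solve $A_i(u_i)\Phi_i(x)+b_i(u_i)=D\Phi_i(x)F_i(x,u_i)$, $x\in X_i$.
\STATE Extend $A_i$ and $b_i$ affinely to all inputs.
\ENDFOR
\STATE Couple the submodels as in \eqref{eq:model}.
\end{algorithmic}
\end{algorithm}

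We recall two facts from \cite{Duchon} and \cite[Chapters~10, 11 and 13]{Wendland}, omitting the index $i$. Let $\langle g,\varphi\rangle_r=\int D^rg\cdot D^r\varphi\,\mathrm dx$, where the integral is over the whole space and the product runs over all ordered $r$-tuples of indices. Let $|\cdot|_r$ be the associated seminorm and $\calI$ the interpolation operator. If $\varphi\in\V$ has coefficients $c_l$ and $|g|_r<\infty$, then
\begin{equation}\label{eq:repr}
\langle g,\varphi\rangle_r=\sum_lc_lg(x^l)=\langle\calI g,\varphi\rangle_r.
\end{equation}
Further, if $r>j+n_i/2$ and $h$ is small, then
\begin{equation}\label{eq:interp}
\|D^j(g-\calI g)\|_{L^\infty(\X)}\le Ch^{r-j-n_i/2}\|g\|_{H^r(\X)}.
\end{equation}

\begin{thm}\label{thm:edmd}
Let Assumption~\ref{ass:contr} hold and set $d=\max_in_i$. There are $\delta>0$ and $r_0$ such that, for each $r\ge r_0$, there are $C,h_0>0$ with the following property. For $h\le h_0$, the model of Algorithm~\ref{alg} and all models with sufficiently close parameters satisfy
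\[
\calD_\delta\le Ch^{r-1-d/2}.
\]
The output of each $\delta$-run is within $Ch^{r-1-d/2}$ of a solution of \eqref{eq:net} whose disturbance differs from that of the run by at most the same amount.

The constants $\delta,r_0,C,h_0$ are worst cases of quantities determined by a single $F_i$, its ball, and the ranges of its state and input on $\Lambda$. They do not otherwise depend on $s$ or on the digraph.
\end{thm}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:couple} for one subsystem and omit its index. As in the spectral stability theory of transfer operators \cite{KL}, we combine a decay estimate in a strong norm with consistency in a weak norm.

\emph{Step 1: extension of the vector field.} Translate the ball so that $\X=\{|x|\le R\}$. Let $\U$ be the closed $4\delta$-neighbourhood of the input range on $\Lambda$. For small $\delta$, every $2\delta$-admissible solution has its state in $\X$ and its input in $\U$. We may also assume that, for all $u\in\U$, the ball $\X$ is forward invariant and the symmetric part of $DF(x,u)$ is at most $-\lambda I$ for $|x|\le R+\delta$, with some $\lambda>0$.

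Let $\chi$ be smooth with compact support and equal to one for $|x|\le R+\delta$. Let $\beta$ be smooth and nondecreasing, zero on $[0,R]$ and one on $[R+\delta,\infty)$. Define
\[
\tilde F(x,u)=\chi(x)F(x,u)-\kappa\,\beta(|x|)\,x.
\]
The Jacobian of $\beta(|x|)x$ is symmetric and at least $\beta(|x|)I$. For large $\kappa$, the symmetric part of $D\tilde F$ is therefore at most $-\lambda I$ everywhere, for all $u\in\U$. Moreover, $\tilde F=F$ on $\X$, and $\tilde F$ is linear outside a ball $\X'\supset\X$. We choose $r_0>d/2+2$ with
\begin{equation}\label{eq:r0}
r_0\lambda-\tfrac12\sup|\operatorname{div}\tilde F|\ge2\lambda.
\end{equation}

\emph{Step 2: energy estimate.} Let $\calL^u\varphi=F(\cdot,u)\cdot\nabla\varphi$ and $[\varphi]=\|\nabla\varphi\|_{L^\infty(\X)}$. For $\varphi\in\V$, Lemma~\ref{lem:bern} shows that $|\tilde F\cdot\nabla\varphi|_r<\infty$. So \eqref{eq:repr} gives $\langle\calI\calL^u\varphi,\varphi\rangle_r=\langle\tilde F\cdot\nabla\varphi,\varphi\rangle_r$. We expand the right-hand side by the Leibniz rule.

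The term with no derivative on $\tilde F$ equals $-\frac12\int\operatorname{div}\tilde F\,|D^r\varphi|^2\,\mathrm dx$, where the integration by parts is justified by Lemma~\ref{lem:bern}. There are $r$ terms with exactly one derivative on $\tilde F$. Each is the sum of $\int g^\top D\tilde F\,g\,\mathrm dx$ over the gradients $g$ of all derivatives of $\varphi$ of order $r-1$, and is thus at most $-\lambda|\varphi|_r^2$. The remaining terms are supported in $\X'$ and are bounded by $C|\varphi|_r\|\nabla\varphi\|_{H^{r-2}(\X')}$. With \eqref{eq:r0} and Lemma~\ref{lem:ehrling}, we obtain
\begin{equation}\label{eq:energy}
\langle\calI\calL^u\varphi,\varphi\rangle_r\le-\lambda|\varphi|_r^2+C_1|\varphi|_r[\varphi]\qquad(\varphi\in\V,\ u\in\U).
\end{equation}
The same two lemmas give $\|\calL^u\varphi\|_{H^r(\X)}\le Ch^{-1}(|\varphi|_r+[\varphi])$. By \eqref{eq:interp},
\begin{equation}\label{eq:cons}
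\|D^j(\calI\calL^u\varphi-\calL^u\varphi)\|_{L^\infty(\X)}\le Ch^{r-1-j-d/2}\big(|\varphi|_r+[\varphi]\big),\qquad j=0,1.
\end{equation}

\emph{Step 3: stability uniformly in $h$.} Fix an input $u:[0,T]\to\U$ and $\varphi\in\V$. Let $\varphi_t\in\V$ solve
\[
-\partial_t\varphi_t=\calI\calL^{u(t)}\varphi_t,\qquad\varphi_T=\varphi,
\]
and put $\varrho_t=\calI\calL^{u(t)}\varphi_t-\calL^{u(t)}\varphi_t$. The true evolution $S_{t',t}$ of the subsystem maps $\X$ into itself with Lipschitz constant $e^{-\lambda(t'-t)}$. Differentiating $\varphi_{t'}\circ S_{t',t}$ in $t'$ gives
\begin{equation}\label{eq:duh}
\varphi_t=\varphi\circ S_{T,t}+\int_t^T\varrho_{t'}\circ S_{t',t}\,\mathrm dt'\qquad\text{on }\X.
\end{equation}
Let $m_r$ and $m_1$ be the suprema over $[0,T]$ of $e^{\lambda(T-t)/2}|\varphi_t|_r$ and $e^{\lambda(T-t)/2}[\varphi_t]$. Integrating \eqref{eq:energy}, and taking Lipschitz constants in \eqref{eq:duh} with the help of \eqref{eq:cons}, we find
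\[
m_r\le|\varphi|_r+\frac{2C_1}\lambda m_1,\qquad m_1\le[\varphi]+Ch^{r-2-d/2}(m_r+m_1).
\]
For small $h$ the last term can be absorbed. Hence
\begin{equation}\label{eq:decay}
|\varphi_t|_r+[\varphi_t]\le Ce^{-\lambda(T-t)/2}\big(|\varphi|_r+[\varphi]\big),
\end{equation}
with $C$ independent of $h$, $T$ and $u$.

\emph{Step 4: the error.} Identify $(1,z(t))$ with the linear functional on $\V$ that takes these values on the basis $(1,\Phi)$. Then \eqref{eq:open} is the adjoint of the equation for $\varphi_t$, so their pairing is constant in time. At $t=0$ the functional is the evaluation at $x(0)$. Choosing the $k$-th coordinate map for $\varphi$ and using \eqref{eq:duh}, we get
\[
(Pz(T))_k=\varphi_0(x(0))=(x(T))_k+\int_0^T\varrho_t(x(t))\,\mathrm dt.
\]
By \eqref{eq:cons} and \eqref{eq:decay}, the integral is at most $Ch^{r-1-d/2}$ in modulus, for every $T$.

Finally, $|\cdot|_r+[\cdot]$ is a norm on $\V$ modulo constants, and $\Psi(T,t)$ is the adjoint of the map $\varphi\mapsto\varphi_t$ on this quotient. So \eqref{eq:decay} also yields the exponential bound on $\Psi$, and Lemma~\ref{lem:couple} applies for small $h$.
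\end{proof}

\begin{rem}
Let $\alpha\in(0,1)$, and draw $m\ge Ch^{-d}\log(s/(\alpha h))$ independent uniform samples in each ball. A union bound over a covering shows that, with probability at least $1-\alpha$, every point of every ball is within $h$ of a sample. Maximal $h$-separated subsets then satisfy \eqref{eq:nodes}. Hence
\[
m=O\big(\eps^{-d/(r-1-d/2)}\log(s/(\alpha\eps))\big)
\]
points per subsystem suffice for a defect $\eps$ on the infinite horizon. By increasing $r$, the exponent can be made arbitrarily small.
\end{rem}

\subsection{Error bounds for arbitrary subsystems via self-loops}
In \cite{GSWS}, the diagonal couplings $G_{ii}$ are absorbed into $f_i$. This does not affect the differential equation, but it does affect \eqref{eq:var} and the lifted model. We use this freedom in the opposite direction. For $\gamma>0$, give each subsystem an additional input $u_i'=x_i$ and set
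\begin{equation}\label{eq:loop}
F_i^\gamma(x_i,u_i,u_i')=F_i(x_i,u_i)+\gamma(u_i'-x_i).
\end{equation}
The added term is known, so no further data are needed. The coupled model remains quadratic. The loop serves the same purpose as reprojection \cite{vanGoor} and as the stabilizing terms used in \cite{CP} for exact quadratizations.

\begin{cor}\label{cor:loop}
Let $\Lambda$ be any compact invariant set of any network \eqref{eq:net}. Let $\X_i$ be closed balls whose interiors contain $\{x_i:x\in\Lambda\}$, and fix a sufficiently large $\gamma$. Apply Algorithm~\ref{alg} to \eqref{eq:loop} and close the loops by $\widehat u_i'=P_iz_i$. Then the defect with respect to the original network satisfies $\calD_\delta\le Ch^{r-1-d/2}$, with the quantifiers of Theorem~\ref{thm:edmd}. The gain $\gamma$ is independent of $r$ and $h$.
\end{cor}

\begin{proof}
We have $DF_i^\gamma=DF_i-\gamma I$. For $x_i\in\partial\X_i$ with outer normal $\nu$ and $u_i'\in\X_i$, we also have $\nu\cdot(u_i'-x_i)\le-\dist(u_i',\partial\X_i)$. So \eqref{eq:loop} satisfies Assumption~\ref{ass:contr} for large $\gamma$, and Theorem~\ref{thm:edmd} applies. Since $F_i^\gamma(\widehat x_i,\widehat u_i,\widehat x_i)=F_i(\widehat x_i,\widehat u_i)$, the defects with respect to the two networks coincide on runs with $\widehat u_i'=\widehat x_i$.
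\end{proof}

\begin{rem}
Suppose that $\Lambda$ is asymptotically stable, $w=0$ and $h$ is small. Asymptotic stability is robust to small persistent perturbations. In Theorem~\ref{thm:edmd} and Corollary~\ref{cor:loop}, outputs starting sufficiently close to $\Lambda$ therefore never leave its $\delta$-neighbourhood. If $\Lambda$ is in addition a basic set, the shadowing lemma for flows \cite{Pilyugin} shows that each such output stays close to a time-reparametrized true trajectory for all $t\ge0$.
\end{rem}

\section{Examples}\label{sec:ex}

\noindent\textbf{A threshold that the network does not see.} Consider the scalar subsystems
\[
\dot x_1=ax_1+x_1^2-2x_2,\qquad\dot x_2=-x_2+x_1.
\]
The origin is exponentially stable for all $a<1$, and its conditional exponents are $a$ and $-1$. For $a<0$, Assumption~\ref{ass:contr} holds on small intervals, and mgEDMD converges uniformly in time. For $0<a<1$, the origin is conditionally hyperbolic and curved, so the lower bounds of Theorems~\ref{thm:main} and \ref{thm:log} apply. The equilibrium undergoes no bifurcation at $a=0$.

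\smallskip
\noindent\textbf{An exact lifting.} Let $0<a<1$ and replace the first subsystem by one with state $(p,q)$:
\[
\dot p=ap-2x_2,\qquad\dot q=-q+p^2,\qquad\dot x_2=-x_2+p.
\]
The hypotheses of Theorem~\ref{thm:log} still hold at the origin. The observables $(p,q,p^2)$ and $x_2$ give an exact bilinear model, so the null set in Theorem~\ref{thm:main} is not empty. However, the gap between the third lifted coordinate and the square of the first evolves like $e^{2at}$, whatever the input is. A perturbation as in Theorem~\ref{thm:log} causes a defect $O(\eta e^{2aT})$ on runs of length $T$. The logarithmic dependence on $\eta$ in that theorem is therefore optimal.

\smallskip
\noindent\textbf{Diffusively coupled oscillators.} Let $\dot x_i=g(x_i)+\gamma\sum_{j\in\calN_i}\omega_{ij}(x_j-x_i)$ with $\sum_j\omega_{ij}=1$. Let $\Lambda$ be the diagonal copy of a compact invariant set $\Lambda_0$ of $g$, which may be chaotic. Then \eqref{eq:var} reads $\dot v_i=(Dg-\gamma I)v_i$.

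For large $\gamma$, Assumption~\ref{ass:contr} holds. Suppose instead that some periodic orbit in $\Lambda_0$ has a Lyapunov exponent greater than $\gamma$ and none equal to $\gamma$. If its diagonal copy is curved, Proposition~\ref{prop:unstable} shows that $\Lambda$ is not robustly liftable. Here infinite horizons call for \emph{strong} coupling, in contrast to the finite-horizon conditions of \cite{GSWS}. Cycles play a similar role. On an acyclic digraph without loops, applying (S2) along a topological sort shows that every synchronizing set is a single equilibrium.

\section{Conclusion and outlook}\label{sec:concl}

\noindent Under Assumption~\ref{ass:nd}, modularized Koopman models can be robustly accurate for all time exactly when every subsystem synchronizes with its input. If this fails, no dictionary removes a defect of order $\delta^2$, except on a null set of matrices. For contracting subsystems, mgEDMD with polyharmonic splines converges uniformly in time on every digraph, and self-loops extend this to all networks of the form \eqref{eq:net}.

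The characterization leaves open the neutral cases excluded by Assumption~\ref{ass:nd}. Our lower bounds use the disturbances and the linear read-out, and make no claim about undisturbed runs alone or about nonlinear decoders. It would also be useful to quantify the admissible noise in Theorem~\ref{thm:edmd} and to treat sampled data.

\appendix
\section{Auxiliary results}

\noindent Let $\V$ be the spline space of Section~\ref{sec:edmd} on an $h$-separated subset of a ball $\X\subset\R^n$, with $r>n/2+2$. The constants below are independent of the nodes. The two estimates are of the familiar Bernstein and Ehrling types, and we include proofs of the forms we need.

\begin{lem}\label{lem:bern}
Every $\varphi\in\V$ satisfies $|\varphi|_{r+1}\le Ch^{-1}|\varphi|_r$. Moreover, for fixed $\varphi$, we have $D^r\varphi(x)=O(|x|^{-n})$ and $D^{r+1}\varphi(x)=O(|x|^{-n-1})$ as $|x|\to\infty$.
\end{lem}

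\begin{proof}
For $j\ge r$, expand $D^j\mathsf k(x-x^l)$ in $x^l$. The terms of degree less than $r$ cancel by the moment conditions. The remainder involves $D^{j+r}\mathsf k$, which is homogeneous of degree $r-n-j$. This proves the decay.

Let $m(\xi)=\sum_lc_le^{-\mathrm i\xi\cdot x^l}$. Since $(-\Delta)^r\varphi=\sum_lc_l\delta_{x^l}$, we have
\[
|\varphi|_j^2=(2\pi)^{-n}\int|\xi|^{2j-4r}|m(\xi)|^2\,\mathrm d\xi,\qquad j=r,\ r+1.
\]
Take a smooth, even $\psi\ge0$ supported in $\{|x|<1/2\}$ with $\psi(0)=1$. Its Fourier transform is bounded below on the unit ball. For $h'\le h$, the summands of $g_{h'}=\sum_lc_l\psi((\cdot-x^l)/h')$ have disjoint supports. Plancherel's theorem and \eqref{eq:repr} give
\[
\int_{|\xi|\le1/h'}|m|^2\,\mathrm d\xi\le C(h')^{-n}|c|^2,\qquad|c|^2=\langle g_h,\varphi\rangle_r\le Ch^{n/2-r}|c|\,|\varphi|_r,
\]
where $|c|^2=\sum_lc_l^2$. Summing over dyadic shells, we see that the frequencies $|\xi|>1/h$ contribute at most $Ch^{2r-2-n}|c|^2\le Ch^{-2}|\varphi|_r^2$ to $|\varphi|_{r+1}^2$. The other frequencies contribute at most $h^{-2}|\varphi|_r^2$.
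\end{proof}

\begin{lem}\label{lem:ehrling}
For every ball $\X'\supset\X$ and every $\eta>0$ there is $C$ such that
\[
\|\nabla\varphi\|_{H^{r-2}(\X')}\le\eta|\varphi|_r+C\|\nabla\varphi\|_{L^\infty(\X)}\qquad(\varphi\in\V).
\]
\end{lem}

\begin{proof}
Otherwise there are splines $\varphi_k$, with varying nodes in $\X$, such that the left-hand side equals one, $|\varphi_k|_r\le1/\eta$, and $\|\nabla\varphi_k\|_{L^\infty(\X)}\to0$. After subtracting constants, $\varphi_k\to0$ uniformly on $\X$. By Poincar\'e's inequality, the sequence is bounded in $H^r$ of every ball. A subsequence therefore converges in $H^{r-1}_{\mathrm{loc}}$ to some $\varphi$, and $D^r\varphi_k\rightharpoonup D^r\varphi$ in $L^2(\R^n)$.

Since $\varphi$ vanishes on $\X$, \eqref{eq:repr} gives $\langle\varphi,\varphi_k\rangle_r=0$ for all $k$. Hence $|\varphi|_r=0$. So $\varphi$ is a polynomial that vanishes on $\X$, which contradicts $\|\nabla\varphi\|_{H^{r-2}(\X')}=1$.
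\end{proof}

\end{document}
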